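\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\tr{\operatorname{tr}}
\def\rank{\operatorname{rank}}
\def\diag{\operatorname{diag}}

\begin{document}
\begin{frontmatter}

\title{Finite-sample eigenvalue-to-trace tests for the rank\\ of an arbitrary signal in white Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rank of a signal matrix in white Gaussian noise of unknown variance is often tested by removing the $k$ largest sample eigenvalues and calibrating the remaining eigenvalue-to-trace ratio with a smaller white Wishart matrix. For complex data, this paper proves that the test has exactly its nominal size over all signals of rank at most $k$. No distribution, strength or separation of the signals is assumed, and no dimension has to be large. The test can also be improved: a calibration based on James's linkage factors has the same size and strictly greater power against every alternative. For real data, both statements are proved when $k=1$ or the signal is Gaussian, and both tests keep their level for arbitrary signals of rank less than $k$. Pairing the observations gives real-data tests of exact size for arbitrary signals whenever the paired matrix has at least $k+2$ rows and columns. The unpaired real case with an arbitrary signal of rank $k\geq2$ remains open. The main tool is a gradient inequality for zonal polynomials.
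\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider an $n\times p$ data matrix
\begin{equation}\label{model}
X=M+\sigma Z,
\end{equation}
where the entries of $Z$ are independent standard Gaussian variables, either real ($\beta=1$) or circularly symmetric complex ($\beta=2$), and $\sigma>0$ is unknown. The signal $M$ is a fixed matrix or a random matrix independent of $Z$. Take $p\leq n$, and write $\lambda_1>\cdots>\lambda_p$ for the eigenvalues of $X^HX$. Our problem is to attach a $p$-value to the statistic
\[
U_k=\frac{\lambda_{k+1}}{(\lambda_{k+1}+\cdots+\lambda_p)/(p-k)},\qquad 0\leq k\leq p-2,
\]
for testing
\[
\mathcal H_k:\ \rank M\leq k\quad\mbox{vs.}\quad \rank M>k.
\]
This problem arises in choosing the number of principal components \cite{KN08,CTT}, in counting the sources received by a sensor array \cite{WK,KN09}, and in selecting multiplicative interaction terms in a two-way table \cite{JG,Schott}. In the last application $M$ is a fixed parameter. In array processing it consists of transmitted waveforms, which need not be Gaussian or independent over time.

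When $k=0$, the null distribution has no unknown parameter, and the only difficulty is to evaluate the tail probability $\alpha_{n,p}(x)=\Pr(U_0>x)$. Tracy--Widom and large deviation approximations were obtained in \cite{Bianchi,Nadler}. He and Xu \cite{HX} constructed an asymptotically efficient importance sampling estimator of $\alpha_{n,p}(x)$, with the aim of computing very small $p$-values accurately.

When $k\geq1$, accurate computation is not enough, because the null distribution depends on the singular values of $M/\sigma$. As $k$ of these tend to infinity, the tail probability of $U_k$ tends to $\alpha_{n-k,p-k}(x)$. This suggests the $p$-value $\alpha_{n-k,p-k}(U_k)$; see Schott \cite{Schott} for critical values in the two-way table. The limit does not show that this $p$-value is valid for weak signals. If $\sigma$ were known, eigenvalue interlacing would give a conservative test based on $\lambda_{k+1}$, as in \cite{Johnstone}. For the ratio $U_k$, interlacing gives an upper bound on both the numerator and the denominator, and no comparison follows.

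The published results known to us do not settle this question. The chi-square theory of Bartlett's test \cite{Bartlett,Lawley} and the analysis of Kritchman and Nadler \cite{KN08,KN09} are asymptotic. The tests of Choi et al.\ \cite{CTT} are exact for known $\sigma$ and for a hypothesis defined through the sample singular vectors, which differs from $\mathcal H_k$.

A second question is whether the removed eigenvalues can be used to gain power. James \cite{James69} approximated the conditional density of the remaining eigenvalues by a white Wishart density multiplied by the \emph{linkage factors}
\begin{equation}\label{linkage}
\prod_{m\leq k<j}(\lambda_m-\lambda_j)^{\beta/2}.
\end{equation}
Guggenberger et al.\ \cite{GKM} used such an approximation to improve a test based on the smallest eigenvalue with known scale. Since \eqref{linkage} is derived in a strong-signal limit, it does not by itself control the level.

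This paper answers both questions for complex data, in every dimension and for every signal. We show that the conditional law of the normalized remaining spectrum is dominated, in the majorization order, by an explicit modification of James's law. That law is in turn strictly dominated by the white Wishart law. Hence the tail probability estimated in \cite{HX} gives a test of exact size for the whole composite hypothesis, and this test admits a uniform improvement. For real data we prove the same comparison when $\rank M<k$, when $k=1$, and when the signal is Gaussian. Pairing the observations gives a test of exact size for arbitrary real signals. We do not prove that the unpaired real test is valid for an arbitrary signal of rank exactly $k\geq2$.

Section~\ref{sec:method} defines the calibration and states Theorems~\ref{thm:main} and~\ref{thm:test}. Section~\ref{sec:rank} applies them to real data and to rank selection. Section~\ref{sec:ext} discusses the remaining case, and Section~\ref{sec:proof} contains the proofs of the theorems.

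\section{Conditional calibration}\label{sec:method}

Fix $1\leq k\leq p-2$, and put
\[
q=p-k,\qquad a=\frac{\beta(n-p+1)}2-1,\qquad N=\beta q+a>0.
\]
Let $T=\lambda_{k+1}+\cdots+\lambda_p$ and $\rho=(\lambda_{k+1},\ldots,\lambda_p)/T$. Then $U_k=q\rho_1$, and $\rho$ takes values in
\[
\mathcal S=\{\rho:\ \rho_1>\cdots>\rho_q>0,\ \rho_1+\cdots+\rho_q=1\}.
\]
We condition on $\mathcal F_k$, the $\sigma$-field generated by $\lambda_1,\ldots,\lambda_k$ and $\tr X^HX$. The \emph{white law} $P_0$ is the law of the normalized spectrum of an $(n-k)\times(p-k)$ matrix of pure noise. Its density on $\mathcal S$ is proportional to
\[
\prod_{i<j}(\rho_i-\rho_j)^\beta\prod_{i=1}^q\rho_i^{a}.
\]
Thus $P_0(q\rho_1>x)=\alpha_{n-k,p-k}(x)$. We write $\E_0$ for expectation under $P_0$.

A function $f$ on $\mathcal S$ is \emph{Schur-convex} if $f(\rho)\leq f(\rho')$ whenever $\rho_1+\cdots+\rho_l\leq\rho'_1+\cdots+\rho'_l$ for all $l$; see \cite{MOA}. Examples are $U_k$, the sums $\rho_1+\cdots+\rho_l$ with $l<q$ also considered in \cite{HX}, Bartlett's statistic $-\sum_j\ln\rho_j$, and $\sum_j\rho_j^2$.

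We consider four null hypotheses, each with a constant $\delta_0$. For random $M$, rank conditions hold almost surely.
\begin{enumerate}[(A)]
\item $\beta=2$, and $M$ is arbitrary with $\rank M\leq k$. Here $\delta_0=1$.
\item $\beta=1$, and $M$ is arbitrary with $\rank M\leq k-1$. Here $\delta_0=1/2$.
\item $\beta=1$, $k=1$, and $M$ is arbitrary with $\rank M\leq1$. Here $\delta_0=1/50$.
\item $\beta=1$, and the rows of $M$ are independent centered Gaussian vectors with a common covariance matrix of rank at most $k$. Here $\delta_0=1/50$.
\end{enumerate}

\begin{algorithm}\label{algo}
\em
Choose $\delta\in(0,\delta_0]$ and a Schur-convex statistic $f$.
\begin{itemize}
\item[Step\,1] Find the unique root $s_*\in(0,\lambda_k)$ of
\begin{equation}\label{sstar}
\delta\sum_{m=1}^k\left(\frac{s}{\lambda_m-s}\right)^3=N.
\end{equation}
Set $\phi(s)=\delta\sum_{m\leq k}\ln(\lambda_m-s)$ for $0\leq s\leq s_*$. For $s>s_*$, let $\phi$ be the second-order Taylor polynomial of this function at $s_*$.
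\item[Step\,2] Define a probability measure $Q$ on $\mathcal S$ by
\[
\frac{dQ}{dP_0}=\frac{W}{\E_0W},\qquad W(\rho)=\exp\Big\{\sum_{j=1}^q\phi(T\rho_j)\Big\}.
\]
\item[Step\,3] With $f_{\rm obs}$ the observed value of $f(\rho)$, report the $p$-value $\pi_Q=Q(f\geq f_{\rm obs})$.
\end{itemize}
\end{algorithm}

The measure $Q$ depends on the data only through $\lambda_1/T,\ldots,\lambda_k/T$. We write $\pi_0=P_0(f\geq f_{\rm obs})$ for the white $p$-value.

\begin{theorem}\label{thm:main}
Assume one of (A)--(D). Almost surely, the conditional law of $\rho$ given $\mathcal F_k$ satisfies
\begin{equation}\label{main}
\E\{f(\rho)\mid\mathcal F_k\}\leq \E_Qf\leq\E_0f
\end{equation}
for all bounded measurable Schur-convex $f$. The second inequality is strict unless $f$ is constant almost everywhere.
\end{theorem}

\begin{theorem}\label{thm:test}
Let $f$ be continuous and Schur-convex on $\mathcal S$, with level sets of measure zero, and let $0<\alpha<1$.
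\begin{enumerate}[(i)]
\item Under each of (A)--(D), $\Pr(\pi_0\leq\alpha\mid\mathcal F_k)\leq\Pr(\pi_Q\leq\alpha\mid\mathcal F_k)\leq\alpha$.
\item For each of the hypotheses (A), (C) and (D), both tests have size exactly $\alpha$. That is, the supremum of the rejection probability over the hypothesis equals $\alpha$.
\item We always have $\pi_Q\leq\pi_0$. Moreover, $\Pr(\pi_Q\leq\alpha)>\Pr(\pi_0\leq\alpha)$ for every $\sigma$ and every $M$, of any rank.
\end{enumerate}
\end{theorem}

\begin{remark}
\em
In cases (A) and (B) we may take $\delta=\beta/2$. By \eqref{sstar}, $\lambda_k/s_*\leq1+(\delta k/N)^{1/3}$. The weight $W$ therefore equals James's factor \eqref{linkage} wherever $\lambda_k\geq\{1+(\delta k/N)^{1/3}\}T\rho_1$. The quadratic continuation beyond $s_*$ is there to make the correlation inequality in Lemma~\ref{lem:fkg} applicable. The constant $1/50$ in (C) and (D) has not been optimized.
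\end{remark}

\begin{remark}\label{rm:switch}
\em
When $p>n$, use the $n$ nonzero eigenvalues and exchange $n$ and $p$ in the definitions. Cases (A)--(C) then follow by transposing $X$. In case (D), the function $F$ of Section~\ref{sec:proof} is evaluated at the spectrum padded with $p-n$ zeros, and the proof is unchanged.
\end{remark}

\begin{remark}
\em
Consider an $(n+1)\times(p+1)$ table with one Gaussian observation per cell and constant variance. Orthonormal row and column contrasts remove the main effects and leave a matrix of the form \eqref{model}. Case (C) shows that the stepwise test for a second multiplicative interaction term has exact size, whatever the magnitude of the first term.
\end{remark}

\section{Real data and rank selection}\label{sec:rank}

Because case (A) puts no restriction on the form of the signal, it also yields a test for real data.

\begin{corollary}\label{cor:pair}
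Let $\beta=1$, $n'=\lfloor n/2\rfloor$ and $1\leq k\leq\min(n',p)-2$. Let $X_1$ and $X_2$ be two fixed disjoint blocks of $n'$ rows of $X$. The tests of Theorem~\ref{thm:test} for complex data, applied to $X_1+iX_2$, have size exactly $\alpha$ over all real signals of rank at most $k$.
\end{corollary}

\begin{proof}
The noise in $X_1+iX_2$ is circularly symmetric white Gaussian noise. The rows of its signal $M_1+iM_2$ lie in the complex span of the rows of $M$, so (A) holds. The limit used in the proof of Theorem~\ref{thm:test}(ii) is obtained with $M_1=t\diag(I_k,0)$ and the other rows of $M$ equal to zero.
\end{proof}

We next consider sequential testing with the original data. For $0\leq j\leq p-2$, let $p_j$ be either $p$-value of $U_j$, with $\delta=1$ for complex data and $\delta=1/50$ for real data. For $j=0$, take $p_0=\alpha_{n,p}(U_0)$. Let $\hat r$ be the first $j$ with $p_j>\alpha$, and put $\hat r=p-1$ if there is none.

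\begin{corollary}\label{cor:seq}
Suppose that $\rank M\leq r$, and let $m\geq1$. Then
\[
\Pr(\hat r\geq r+m)\leq\alpha^m
\]
for complex data, for real data with $r\leq1$, and for real Gaussian signals as in (D) with covariance of rank at most $r$. For real data with an arbitrary signal, $\Pr(\hat r\geq r+m+1)\leq\alpha^m$.
\end{corollary}

\begin{proof}
The variable $p_j$ is $\mathcal F_{j+1}$-measurable. In the first three situations, $\Pr(p_j\leq\alpha\mid\mathcal F_j)\leq\alpha$ for all $j\geq r$. This is Theorem~\ref{thm:test}(i) if $j\geq1$. If $j=r=0$, it follows from the independence of the trace and the normalized spectrum. The event $\hat r\geq r+m$ requires $p_r,\ldots,p_{r+m-1}\leq\alpha$, and successive conditioning gives the bound. For an arbitrary real signal, use case (B) for $j\geq r+1$.
\end{proof}

Theorem~\ref{thm:main} also identifies the worst case for information criteria. Put
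\[
\ell_j=\sum_{i\leq j}\ln\lambda_i+(p-j)\ln\frac{\lambda_{j+1}+\cdots+\lambda_p}{p-j},
\]
and let $\tilde r$ be the smallest minimizer of $\ell_j+\operatorname{pen}(j)$ over $0\leq j\leq p-1$, for any deterministic penalty. The AIC and MDL estimators of Wax and Kailath \cite{WK} have this form. For $1\leq m<q$, the difference $\ell_k-\ell_{k+m}$ equals
\[
L_m(\rho)=-q\ln q-\sum_{i\leq m}\ln\rho_i-(q-m)\ln\frac{\rho_{m+1}+\cdots+\rho_q}{q-m}.
\]

\begin{corollary}\label{cor:ic}
Over each of the hypotheses (A), (C) and (D),
\[
\sup\Pr(\tilde r>k)=P_0\Big[\max_{1\leq m<q}\{L_m-\operatorname{pen}(k+m)+\operatorname{pen}(k)\}>0\Big].
\]
\end{corollary}

\begin{proof}
The partial derivatives $\partial L_m/\partial\rho_i$ are nonincreasing in $i$, so $L_m$ is Schur-convex. The event $\tilde r>k$ implies that the displayed maximum is positive, and \eqref{main} gives the upper bound. In the limit used for Theorem~\ref{thm:test}(ii), $\ell_j-\ell_k\to\infty$ for $j<k$, and $\rho$ converges in law to $P_0$. Each $L_m$ is analytic and nonconstant, so its level sets have measure zero. The bound is therefore attained in the limit.
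\end{proof}

\section{Conclusions and extensions}\label{sec:ext}

For complex data, white Wishart tail probabilities are valid $p$-values for the rank of any signal, and the removed eigenvalues can be used to increase power without changing the size. For real data with an arbitrary signal, the same holds after pairing. Without pairing, $\hat r-1$ is a lower confidence bound for the rank at level $1-\alpha$.

We expect Theorem~\ref{thm:main} to hold, with some $\delta_0>0$, for an arbitrary real signal of rank $k\geq2$, but we have not proved this. Our argument for (A) and (B) treats each zonal polynomial in the likelihood separately, and that approach cannot cover the remaining case. For instance, the real polynomial $C_{(2)}(\lambda)=\sum_i\lambda_i^2+(2/3)\sum_{i<j}\lambda_i\lambda_j$ in three variables satisfies
\[
\frac{(\partial_2-\partial_3)\ln C_{(2)}}{\lambda_2-\lambda_3}\to\frac{4}{3\lambda_1^2}\quad\mbox{as }\lambda_2,\lambda_3\to0,
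\]
where $\partial_i=\partial/\partial\lambda_i$. Inequality \eqref{key} below, with $k=1$, would require a limit smaller than $1/\lambda_1^2$. Cases (C) and (D) are proved by working with the whole likelihood. Another problem is to construct an efficient estimator of very small probabilities under $Q$, as He and Xu \cite{HX} did under $P_0$.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:test}}\label{sec:proof}

By scale invariance, we may assume that the entries of $\sigma Z$ have density proportional to $e^{-|z|^2}$. In cases (A)--(C) we condition on $M$. This is legitimate because $Q$ is $\mathcal F_k$-measurable, so \eqref{main} can afterwards be averaged over $M$. The ordered eigenvalues have density proportional to
\begin{equation}\label{density}
F(\lambda)\prod_{i<j}(\lambda_i-\lambda_j)^\beta\prod_{i=1}^p\lambda_i^ae^{-\lambda_i}.
\end{equation}
Here $F>0$ is, up to a constant, the likelihood ratio against $M=0$ averaged over the singular vectors of $X$; see \cite{James64}. The central estimate is that, for $k<i<j\leq p$,
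\begin{equation}\label{key}
(\partial_i-\partial_j)\ln F(\lambda)\leq(\beta-\delta_0)\sum_{m=1}^k\left(\frac1{\lambda_m-\lambda_i}-\frac1{\lambda_m-\lambda_j}\right).
\end{equation}
The proof has four steps.
\begin{enumerate}[Step 1.]
\item We prove a correlation inequality on $\mathcal S$, and deduce Theorem~\ref{thm:main} from \eqref{key}.
\item We prove \eqref{key} in cases (A) and (B).
\item We prove \eqref{key} in cases (C) and (D).
\item We deduce Theorem~\ref{thm:test}.
\end{enumerate}

\bigskip
\noindent{\bf Step 1}. We use the total-time-on-test coordinates
\[
t_l=\sum_{i=1}^l(\rho_i-\rho_{l+1}),\qquad 1\leq l\leq q-1.
\]
With $t_0=0$ and $t_q=1$, the inverse map is $\rho_i=\sum_{l=i}^q(t_l-t_{l-1})/l$. Thus $\mathcal S$ corresponds affinely to $\{0<t_1<\cdots<t_{q-1}<1\}$. This set is convex and is closed under coordinatewise maxima and minima. Furthermore,
\begin{equation}\label{directions}
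\frac{\partial\rho}{\partial t_l}=\frac{v_l}{l(l+1)},\qquad v_l=\sum_{i=1}^l(e_i-e_{l+1}),
\end{equation}
where the $e_i$ are the coordinate vectors. All partial sums of $v_l$ are nonnegative. Hence every Schur-convex function is nondecreasing in $t$ for the coordinatewise order.

\begin{lemma}\label{lem:fkg}
Let $g\in C^2[0,1]$ be such that $N/s^2-g''(s)$ is nonincreasing on $(0,1)$. Consider the probability measure proportional to $\exp\{\sum_jg(\rho_j)\}P_0(d\rho)$. If $f$ and $h$ are bounded and measurable, with $f$ nondecreasing and $h$ nonincreasing in $t$, then $\operatorname{cov}(f,h)\leq0$. The inequality is strict if $f$ is not constant almost everywhere and $h$ is continuously differentiable with $\partial h/\partial t_l<0$ for all $l$.
\end{lemma}

\begin{proof}
We use the FKG inequality in the form given in \cite{KR}: if a probability density $w$ on a Euclidean space satisfies
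\begin{equation}\label{mtp}
w(t\vee t')w(t\wedge t')\geq w(t)w(t'),
\end{equation}
then bounded nondecreasing functions have nonnegative covariance. For earlier uses of such inequalities in testing, see \cite{PO,CS}.

Let $w$ be the density of $t$, and take $l<m$. The vector $v_l$ is supported on $\{1,\ldots,l+1\}$, and $v_m$ equals $1$ on $\{1,\ldots,m\}$. In the mixed derivative of $\ln w$ along $v_l$ and $v_m$, the factor $(\rho_i-\rho_j)^\beta$ therefore contributes only if $i\leq l+1$ and $j>m$. This derivative equals
\[
\sum_{i=1}^l\{K(\rho_{l+1})-K(\rho_i)\},\qquad K(s)=\beta\sum_{j>m}\frac{c_j}{(s-\rho_j)^2}+\frac a{s^2}-g''(s),
\]
where $c_{m+1}=m+1$ and $c_j=1$ for $j>m+1$. Since $\sum_jc_j=q$,
\[
K(s)=\beta\sum_{j>m}c_j\left\{\frac1{(s-\rho_j)^2}-\frac1{s^2}\right\}+\frac N{s^2}-g''(s),
\]
which is nonincreasing for $s>\rho_{m+1}$. So all mixed partial derivatives of $\ln w$ are nonnegative.

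The vectors $t-t\wedge t'$ and $t'-t\wedge t'$ are nonnegative and have disjoint supports. The parallelogram they span at $t\wedge t'$ lies in the domain. Integration over it gives \eqref{mtp}, which remains true when $w$ is extended by zero. A bounded nondecreasing $f$ extends to the whole space by $\sup\{f(t'):t'\leq t\}$, with value $\inf f$ if this set is empty. The same applies to $-h$. The FKG inequality now gives the first assertion.

For strictness, suppose that $\operatorname{cov}(f,h)=0$. If $u$ is smooth with compact support in the domain, then $h\pm\varepsilon u$ are nonincreasing for small $\varepsilon$. Hence $\operatorname{cov}(f,u)=0$ for all such $u$, and $f$ is constant almost everywhere.
\end{proof}

Assume \eqref{key}. By \eqref{sstar}, for $s<s_*$,
\[
\frac{d}{ds}\left\{\frac N{s^2}-\phi''(s)\right\}=-\frac{2N}{s^3}+2\delta\sum_{m\leq k}\frac1{(\lambda_m-s)^3}\leq0,
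\]
and $\phi''$ is constant for $s\geq s_*$. Thus Lemma~\ref{lem:fkg} applies to $Q$, with $g(s)=\phi(Ts)$. By \eqref{density}, the conditional law of $\rho$ has a density with respect to $Q$ proportional to the bounded function
\[
h(\rho)=\mathbf 1(T\rho_1<\lambda_k)\,\frac{F(\lambda)}{W(\rho)}\prod_{m\leq k<j}(\lambda_m-\lambda_j)^\beta,\qquad\lambda=(\lambda_1,\ldots,\lambda_k,T\rho).
\]
The function $\chi(s)=\delta\sum_{m\leq k}\ln(\lambda_m-s)-\phi(s)$ is concave on $(0,\lambda_k)$. Where $h>0$, inequality \eqref{key} and $\delta\leq\delta_0$ give
\[
(\partial_i-\partial_j)\ln h\leq\chi'(\lambda_i)-\chi'(\lambda_j)\leq0,\qquad k<i<j.
\]
Also, $\rho_1$ is increasing in $t$. By \eqref{directions}, $h$ is therefore nonincreasing in $t$ on the whole domain. Lemma~\ref{lem:fkg} gives $\E_Q(fh)/\E_Qh\leq\E_Qf$, the first inequality in \eqref{main}.

Finally, $\phi''<0$, so $W$ has negative partial derivatives in $t$. Lemma~\ref{lem:fkg}, with $g=0$ and $h=W$, gives the second inequality and its strictness.

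\bigskip
\noindent{\bf Step 2}. Let $C_\kappa$ be the real or complex zonal polynomial indexed by a partition $\kappa$. We use three standard facts; see \cite{James64} and \cite[Chapters VI and VII]{Macdonald}.
\begin{enumerate}[(a)]
\item $C_\kappa$ is symmetric and has nonnegative coefficients. It is unchanged by appending zero variables, and at $r$ positive variables it is positive if and only if $\kappa$ has at most $r$ parts. If some variables are fixed at nonnegative values, it becomes a nonnegative combination of the polynomials $C_\mu$, $\mu\subseteq\kappa$, in the other variables.
\item If $O$ is Haar distributed on the orthogonal or unitary group, then $\E\,C_\kappa(AOBO^H)=C_\kappa(A)C_\kappa(B)/C_\kappa(I)$.
\item For fixed $M$, there are constants $d_\kappa>0$ such that $F(\lambda)=\sum_\kappa d_\kappa C_\kappa(M^HM)C_\kappa(\lambda)$, and the series defines an entire function.
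\end{enumerate}

\begin{lemma}\label{lem:zonal}
Let $\kappa$ have at most $r$ parts, where $r\geq1$. Put $\nu=r$ if $\beta=2$, and $\nu=r+1$ if $\beta=1$. If $\lambda_1>\cdots>\lambda_p>0$ and $\nu<i<j$, then
\[
(\partial_i-\partial_j)C_\kappa(\lambda)\leq\frac\beta2\,C_\kappa(\lambda)\sum_{m=\nu-r+1}^{\nu}\left(\frac1{\lambda_m-\lambda_i}-\frac1{\lambda_m-\lambda_j}\right).
\]
\end{lemma}

By (a) and (c), only partitions with at most $\rank M$ parts contribute to $F$, and their coefficients are nonnegative. Lemma~\ref{lem:zonal} thus gives \eqref{key} in case (A) with $r=k$, and in case (B) with $r=k-1$. If $k=1$ in case (B), then $F$ is constant and \eqref{key} is immediate.

\bigskip
\noindent\textit{Proof of Lemma~\ref{lem:zonal}.} By (a), we may assume that $\lambda_1,\ldots,\lambda_\nu,\lambda_i,\lambda_j$ are the only variables. Let $\Lambda$ be their diagonal matrix. Let $G$ be a $(\nu+2)\times r$ matrix with independent real or complex entries of density proportional to $e^{-|z|^2}$. By (b), $C_\kappa(\lambda)$ is a positive constant multiple of
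\[
J(\lambda)=\E\,C_\kappa(G^H\Lambda G)=\E\,\Phi,\qquad\Phi=C_\kappa(A+\xi\xi^H+\eta\eta^H).
\]
Here $A=G_1^H\Lambda_1G_1$, where $G_1$ consists of the first $\nu$ rows of $G$ and $\Lambda_1=\diag(\lambda_1,\ldots,\lambda_\nu)$. The $r$-vectors $\xi$ and $\eta$ have densities proportional to $e^{-|\xi|^2/\lambda_i}$ and $e^{-|\eta|^2/\lambda_j}$, and $G_1,\xi,\eta$ are independent.

We also regard $\xi$ and $\eta$ as vectors in $\mathbb R^{\beta r}$, and Hermitian $r\times r$ matrices as symmetric operators on that space. The symbols $\top$ and $\operatorname{Tr}$ denote the transpose and trace on $\mathbb R^{\beta r}$. Define
\[
B_i=(2\xi\xi^\top-\lambda_iI)/\lambda_i^2,\qquad B_j=(2\eta\eta^\top-\lambda_jI)/\lambda_j^2.
\]

\medskip
\noindent\emph{An identity for the derivative.} We claim that
\begin{equation}\label{identity}
(\partial_i-\partial_j)J=\tfrac12(\lambda_i-\lambda_j)\,\E\{\operatorname{Tr}(B_iB_j)\Phi\}.
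\end{equation}
Differentiating the Gaussian densities gives $(\partial_i-\partial_j)J=\E\{\operatorname{Tr}(B_i-B_j)\Phi\}/2$. For a small real symmetric matrix $L$, tilt the law of $(\xi,\eta)$ by $\exp(-\xi^\top L\xi-\eta^\top L\eta)$. Then $B_i$ and $B_j$ remain independent, with means
\[
b_i=-L(I+\lambda_iL)^{-1},\qquad b_j=-L(I+\lambda_jL)^{-1}.
\]
These satisfy $b_i-b_j=(\lambda_i-\lambda_j)b_ib_j$. Differentiating repeatedly in $L$ at zero, we see that $\operatorname{Tr}\{B_i-B_j-(\lambda_i-\lambda_j)B_iB_j\}$ is orthogonal to every polynomial in the entries of $\xi\xi^\top+\eta\eta^\top$. Given $A$, the function $\Phi$ is such a polynomial. This proves \eqref{identity}.

\medskip
\noindent\emph{A positivity property.} We claim that, for every positive semidefinite $S$,
\begin{equation}\label{positive}
P(S):=\E\{B_i\,C_\kappa(S+\xi\xi^H)\}\ \mbox{ is positive semidefinite.}
\end{equation}
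By invariance and continuity, assume that $S=\diag(s_1,\ldots,s_r)$ with $s_1>\cdots>s_r>0$. Put $w_m=|\xi_m|^2$. The eigenvalues $\mu_l$ of $S+\xi\xi^H$ solve $\sum_mw_m/(\mu-s_m)=1$, and $\mu_1>s_1>\mu_2>\cdots>\mu_r>s_r$. Implicit differentiation shows that $\partial\mu_l/\partial w_m$ is positive for $l\leq m$ and negative for $l>m$. Moreover, $\prod_l\mu_l=(1+\sum_mw_m/s_m)\det S$ increases with $w_m$.

Since $C_\kappa$ is symmetric with nonnegative coefficients, the numbers $u_l=\mu_l\,\partial C_\kappa/\partial\mu_l$ are nonnegative and nonincreasing in $l$. To see this, pair each monomial with the one obtained by exchanging the two variables being compared. It follows that
\[
\frac{\partial C_\kappa}{\partial w_m}=\sum_lu_l\frac{\partial\ln\mu_l}{\partial w_m}\geq u_m\sum_l\frac{\partial\ln\mu_l}{\partial w_m}\geq0.
\]
Thus $C_\kappa(S+\xi\xi^H)$ is a nondecreasing function of the squares of the real coordinates of $\xi$, which are independent. The off-diagonal entries of $P(S)$ vanish by symmetry. Each diagonal entry is a positive multiple of the covariance between one of these squares and a nondecreasing function of it. This proves \eqref{positive}.

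\medskip
\noindent\emph{A conditional variance bound.} Write $\Lambda_1^{1/2}G_1=VA^{1/2}$ with $V^HV=I_r$. In these polar coordinates, Lebesgue measure is proportional to $(\det A)^{\beta(\nu-r+1)/2-1}\,dA\,dV$. Our choice of $\nu$ makes the exponent zero. Given $V$, the density of $A$ is therefore proportional to
\[
\exp(-\tr\Gamma^{-1}A)\,\mathbf 1(A>0),\qquad\Gamma=(V^H\Lambda_1^{-1}V)^{-1}.
\]
By Cauchy interlacing, the eigenvalues $\gamma_1\geq\cdots\geq\gamma_r$ of $\Gamma$ satisfy $\gamma_m\geq\lambda_{m+\nu-r}>\lambda_i$.

Given $V$ and $S=A+\eta\eta^H$, the density of $\eta$ is proportional to
\[
\exp\{-\eta^H(\lambda_j^{-1}I-\Gamma^{-1})\eta\}\,\mathbf 1(\eta^HS^{-1}\eta<1).
\]
Restricting a centered Gaussian law to a centered ellipsoid can only decrease its covariance matrix. This is a special case of the Brascamp--Lieb inequality \cite{BL}. For a direct proof, standardize the Gaussian law and rotate to the axes of the ellipsoid. The covariance is then diagonal, and each coordinate, given the others, is a standard normal variable restricted to a symmetric interval. Consequently,
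\begin{equation}\label{variance}
\E(B_j\mid V,\,A+\eta\eta^H)\leq\lambda_j^{-2}\{(\lambda_j^{-1}I-\Gamma^{-1})^{-1}-\lambda_jI\}=(\Gamma-\lambda_jI)^{-1}=:R_j.
\end{equation}
In the same way, $\E(B_i\mid V,\,A+\xi\xi^H,\,\eta)\leq R_i:=(\Gamma-\lambda_iI)^{-1}$.

\medskip
We now combine the three parts. First use \eqref{positive} and \eqref{variance}. Then use the bound for $B_i$, together with $R_j>0$ and $\Phi\geq0$. This gives
\begin{align*}
\E\{\operatorname{Tr}(B_iB_j)\Phi\}&=\E\operatorname{Tr}\{B_jP(A+\eta\eta^H)\}\leq\E\operatorname{Tr}\{R_jP(A+\eta\eta^H)\}\\
&=\E\{\operatorname{Tr}(R_jB_i)\Phi\}\leq\E\{\operatorname{Tr}(R_jR_i)\Phi\}
\leq\beta J\sum_{m=\nu-r+1}^\nu\frac1{(\lambda_m-\lambda_i)(\lambda_m-\lambda_j)}.
\end{align*}
Substitution into \eqref{identity} proves the lemma. \hfill$\Box$

\bigskip
\noindent{\bf Step 3}. Now $\beta=1$. Both remaining cases rest on a one-dimensional estimate.

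\begin{lemma}\label{lem:circle}
Let $\psi(t)=\sum_l\psi_lt^l$ be entire with positive coefficients. Suppose that $\psi_l\psi_0^{l-1}/\psi_1^l$ is at least $3/10$, $3/70$ and $1/280$ for $l=2,3,4$, respectively. If $\vartheta$ is a uniform angle and $z\geq0$, then
\[
\E\{z\sin^2\vartheta\;\psi'(z\cos^2\vartheta)\}\leq\tfrac7{10}\,\E\,\psi(z\cos^2\vartheta).
\]
The hypothesis holds for $\psi(t)=e^t$. It also holds for $\psi(t)={}_0F_1\{b;\omega(t_0+t)\}$ when $b\geq3/2$, $\omega>0$ and $t_0\geq0$.
\end{lemma}

\begin{proof}
Let $c_l=\E\cos^{2l}\vartheta$ and $c_{-1}=0$. For $l\geq1$ we have $c_{l-1}-c_l=c_{l-1}/(2l)$, so the assertion is
\[
\sum_{l\geq0}\left(\tfrac75c_l-c_{l-1}\right)\psi_lz^l\geq0.
\]
The first five factors in parentheses are $7/5$, $-3/10$, $1/40$, $1/16$ and $9/128$. All later ones are positive, since $c_{l-1}/c_l\leq4/3$ for $l\geq2$. With $w=z\psi_1/\psi_0$, the sum is at least $\psi_0$ times
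\[
\frac75-\frac{3w}{10}+\frac{3w^2}{400}+\frac{3w^3}{1120}+\frac{9w^4}{35840}.
\]
This polynomial is positive on $[0,14/3]$ and convex on $[0,\infty)$. Its derivative at $14/3$ exceeds $-0.3+0.07+0.175+0.1>0$. It is therefore positive for all $w\geq0$.

For $e^t$, the three ratios are $1/2$, $1/6$ and $1/24$. For the second function, $\psi_l=\omega^lm_l/\{l!\,(b)_l\}$, where $(b)_l$ is the rising factorial and
\[
m_l={}_0F_1(b+l;\omega t_0)=\sum_{j\geq0}\frac{(\omega t_0)^j}{j!\,(b+l)_j}.
\]
Each nonzero summand is log-convex in $l$, and hence so is $m_l$. Thus $\psi_l\psi_0^{l-1}/\psi_1^l\geq b^l/\{l!\,(b)_l\}$. This bound increases with $b$, and at $b=3/2$ it takes the three stated values.
\end{proof}

In cases (C) and (D), as shown below, $F=\E\,\Psi(\tau)$ with $\tau=\sum_l\lambda_lY_{ll}$, where $Y$ is a bounded, orthogonally invariant symmetric matrix. Under rotation in the $(i,j)$ plane, $Y_{ij}$ has derivative $Y_{jj}-Y_{ii}$ and $\tau$ has derivative $2(\lambda_i-\lambda_j)Y_{ij}$. The expectation of $Y_{ij}\Psi'(\tau)$ does not change under this rotation. Therefore
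\begin{equation}\label{rotation}
(\partial_i-\partial_j)F=2(\lambda_i-\lambda_j)\,\E\{Y_{ij}^2\Psi''(\tau)\}.
\end{equation}

\medskip
\noindent\textit{Proof of \eqref{key} in case (C).} We may assume that $\omega=\tr M^\top M>0$. Averaging the likelihood ratio over the left singular vectors gives $\Psi(t)={}_0F_1(n/2;\omega t)$ and $Y=vv^\top$, with $v$ uniform on the unit sphere in $\mathbb R^p$. Here $n\geq p\geq3$, and $\Psi'$ is proportional to ${}_0F_1(n/2+1;\omega t)$.

Given all coordinates other than $v_1$ and $v_j$, we have $(v_1,v_j)=R(\cos\vartheta,\sin\vartheta)$ with $\vartheta$ uniform. Then $\tau=t_0+z\cos^2\vartheta$, where $z=(\lambda_1-\lambda_j)R^2$ and $t_0\geq0$. Apply Lemma~\ref{lem:circle} to $\Psi'(t_0+\cdot)$. Then repeat the argument with $(v_1,v_i)$ and $\Psi$. We obtain
\[
\E\{v_i^2v_j^2\Psi''(\tau)\}\leq\frac{7/10}{\lambda_1-\lambda_j}\,\E\{v_i^2\Psi'(\tau)\}\leq\frac{(7/10)^2F}{(\lambda_1-\lambda_i)(\lambda_1-\lambda_j)}.
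\]
Since $2(7/10)^2=1-1/50$, identity \eqref{rotation} gives \eqref{key}. \hfill$\Box$

\medskip
\noindent\textit{Proof of \eqref{key} in case (D).} The likelihood ratio is proportional to $\exp(\tr\Theta X^\top X)$, where $\Theta\geq0$ has rank at most $k$. By continuity, assume that its rank is $k$. Then $\Psi=\exp$ and $Y=GG^\top$, where $G$ is uniform among the $p\times k$ matrices with a fixed positive definite Gram matrix $G^\top G$.

Condition on all rows of $G$ other than rows $1,\ldots,k,i,j$. Write $R$ for the block of the first $k$ rows, and $g_i^\top,g_j^\top$ for the other two. These $k+2$ rows are uniformly distributed subject to $R^\top R+g_ig_i^\top+g_jg_j^\top=\Omega$, where $\Omega>0$ almost surely. This is the law of a Gaussian matrix given its Gram matrix. By the polar decomposition of the square matrix $R$, the pair $(g_i,g_j)$ has density proportional to $\det(\Omega-g_ig_i^\top-g_jg_j^\top)^{-1/2}$ on the set where this matrix is positive definite. Also, $R=O(\Omega-g_ig_i^\top-g_jg_j^\top)^{1/2}$, with $O$ Haar distributed and independent of $(g_i,g_j)$.

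Put $\xi=Og_i$, $\eta=Og_j$ and $A=O\Omega O^\top$. Then $RR^\top=A-\xi\xi^\top-\eta\eta^\top$ and $Y_{ij}=\xi^\top\eta$. Let $\tilde\E$ denote expectation under the law tilted by $e^\tau$. Under this law, given $O$ and the conditioned rows, $(\xi,\eta)$ has density proportional to
\[
\det(A-\xi\xi^\top-\eta\eta^\top)^{-1/2}\exp(-\xi^\top D_i\xi-\eta^\top D_j\eta)\,\mathbf 1(A>\xi\xi^\top+\eta\eta^\top),
\]
where $D_i=\diag(\lambda_1-\lambda_i,\ldots,\lambda_k-\lambda_i)$, and $D_j$ is defined similarly.

Given also $\eta$, the vector $\zeta=D_i^{1/2}\xi$ has density proportional to $e^{-|\zeta|^2}(1-\zeta^\top B\zeta)^{-1/2}$ on $\{\zeta^\top B\zeta<1\}$, for some $B>0$. In an eigenbasis of $B$, its covariance is diagonal. Each coordinate, given the others, has density proportional to $e^{-u^2}(z-u^2)^{-1/2}$ on $\{u^2<z\}$, for some $z>0$. The substitution $u=\sqrt z\sin\vartheta$ and Lemma~\ref{lem:circle} bound its second moment by $7/10$. Hence the conditional second moment matrix of $\xi$ is at most $(7/10)D_i^{-1}$. Likewise, that of $\eta$ given $\xi$ is at most $(7/10)D_j^{-1}$. Therefore
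\[
\tilde\E\,Y_{ij}^2\leq\tfrac7{10}\,\tilde\E(\eta^\top D_i^{-1}\eta)\leq\left(\tfrac7{10}\right)^2\tr(D_i^{-1}D_j^{-1}),
\]
and \eqref{rotation} gives \eqref{key}. The proof of Theorem~\ref{thm:main} is now complete. \hfill$\Box$

\bigskip
\noindent{\bf Step 4}. For each $c$, the indicator of $\{f\geq c\}$ is Schur-convex, so \eqref{main} gives $\pi_Q\leq\pi_0$. The statistic $f$ has a continuous distribution under $Q$ and $P_0$. Let $c_Q$ and $c_0$ be the smallest numbers with $Q(f\geq c_Q)=\alpha$ and $P_0(f\geq c_0)=\alpha$. The two tests reject when $f(\rho)\geq c_Q$ and $f(\rho)\geq c_0$, respectively. As $c_Q$ is $\mathcal F_k$-measurable, \eqref{main} proves (i).

The strict inequality in Theorem~\ref{thm:main} gives $Q(f\geq c_0)<\alpha$. Hence $\{c_Q\leq f<c_0\}$ has positive Lebesgue measure in $\mathcal S$. For any $M$, the density \eqref{density} is positive. So the event $\lambda_k>T$ has positive probability, and on it the conditional density of $\rho$ is positive throughout $\mathcal S$. This proves (iii).

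For (ii), take $\sigma=1$ and $M=t\diag(D,0)$, with $D$ an invertible $k\times k$ matrix, and partition $Z$ accordingly. For large $t$, block elimination gives
\[
X=L_t\begin{pmatrix}tD+Z_{11}&0\\0&Z_{22}-Z_{21}(tD+Z_{11})^{-1}Z_{12}\end{pmatrix}R_t,
\]
where $L_t$ and $R_t$ tend to identity matrices as $t\to\infty$. Almost surely, the first $k$ singular values are of order $t$, and the others converge to those of $Z_{22}$. Thus $\rho$ converges in law to $P_0$, and $\Pr(\pi_0\leq\alpha)\to\alpha$. Together with (i), this proves (ii) in cases (A) and (C). In case (D), take $M=t(G,0)$ with $G$ an $n\times k$ standard Gaussian matrix. Given $G$, a rotation of the rows puts $M$ in the preceding form, and the same limit holds. \hfill$\Box$

\end{document}
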